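# Smoothing of Mathematical Programs with Complementarity Constraints: A convexity proof of the Bouza–Still theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a $C^2$-program P with complementarity constraints and the smoothed program $P_\tau$ in which each complementarity product is set equal to $\tau>0$. Let $\bar x$ be a local minimizer of P satisfying the MPEC versions of linear independence, strict complementarity and the second order condition. Bouza and Still showed that, for small $\tau$, the program $P_\tau$ has exactly one local minimizer near $\bar x$, at distance $O(\sqrt\tau)$. If the feasible sets lie in a compact set and $\bar x$ is the only global minimizer of P, this point is the only global minimizer of $P_\tau$. We give a short, self-contained proof. It rests on the strict convexity of $P_\tau$ in logarithmic coordinates, on a neighborhood independent of $\tau$, and does not use the KKT system of $P_\tau$.

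**Keywords:** complementarity constraints, smoothing, local uniqueness, convergence rate, convexification.

**MSC Subject Classification:** Primary 90C30; Secondary 90C33, 90C31.

## 1. Introduction

Our subject is the mathematical program with complementarity constraints (MPEC)

$$
\mathrm P:\quad \min_x f(x)\quad\text{s.t.}\quad
\begin{array}{rcll}
g_j(x)&\ge&0, & j\in J=\{1,\dots,q\},\\
r_i(x)s_i(x)&=&0, & i\in I=\{1,\dots,m\},\\
r_i(x),\ s_i(x)&\ge&0, & i\in I,
\end{array}
$$

with data $f,g_j,r_i,s_i\in C^2(\mathbb R^n,\mathbb R)$. Since the usual constraint qualifications fail for P, one often solves instead, for small $\tau>0$,

$$
P_\tau:\quad \min_x f(x)\quad\text{s.t.}\quad
\begin{array}{rcll}
g_j(x)&\ge&0, & j\in J,\\
r_i(x)s_i(x)&=&\tau, & i\in I,\\
r_i(x),\ s_i(x)&\ge&0, & i\in I.
\end{array}
$$

We write $\mathcal F_\tau$ for the feasible set of $P_\tau$ and $\mathcal F=\mathcal F_0$ for that of P.

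The main theorem of Bouza and Still [2, Th. 5.1] justifies this method. Suppose that the conditions MPEC-LICQ, MPEC-SC and MPEC-SOC of Section 2 hold at a local minimizer $\bar x$ of P. Then for small $\tau$ the program $P_\tau$ has a unique local minimizer $\bar x_\tau$ near $\bar x$, and

$$\|\bar x_\tau-\bar x\|=O(\sqrt\tau).$$

Under a compactness assumption the same holds for global minimizers, if $\bar x$ is the only global minimizer of P. We prove both statements using only the Inverse Function Theorem, elementary calculus and compactness.

Section 2 shows the idea on an example and states the assumptions. Section 3 introduces local coordinates. Section 4 proves one lemma for the rate and one for uniqueness, and deduces the theorem.

Vectors carry the Euclidean norm and matrices the induced norm. For a function $F$, subscripts such as $F_z$ and $F_{zz}$ denote partial gradients and Hessians.

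We close the introduction with a discussion of earlier work. According to [2], the smoothing $P_\tau$ goes back to Luo, Pang and Ralph [7], and Ralph and Wright [8] obtained the bound $O(\tau^{1/4})$ without MPEC-SC.

The proof in [2] has two parts. The existence of minimizers is derived from growth conditions for P and from estimates for the feasible sets and optimal values [2, Lemmas 4.1, 4.2, 5.1, 5.2, Corollaries 5.1, 5.2]. Uniqueness and the rate are derived from the KKT system of $P_\tau$. Its unbounded multipliers are eliminated, a Jacobian of $6\times6$ blocks is shown to be regular, and the Implicit Function Theorem is applied with parameter $\sqrt\tau$. Lemmas 4.1 and 4.2 below replace both parts.

Lämmel and Shikhman [5, Th. 7, 8] later related the index of a nondegenerate C-stationary point of P to that of the nearby KKT points of $P_\tau$. Our argument is specific to minimizers. It does not address the other C-stationary points treated there and in [2, Remark 5.1].

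Several ingredients are borrowed. The coordinates are those of Scholtes and Stöhr [9] and [2, Section 4], except that we use the product $r_is_i$ as a coordinate when only one factor vanishes. Taking logarithms to linearize products is the basic device of geometric programming [4]. The parametrization $\sqrt\tau\,(e^u,e^{-u})$ of a smoothed complementarity pair is used in numerical methods; see Bishop, Reich and Manchester [1] and the references there. It is known in global optimization that a strictly monotone function can be made convex by a change of variables [6, 10]. The last step of Lemma 4.2 is the familiar argument behind the Finsler–Debreu lemma [3]. We are not aware of an earlier proof of the theorem that combines these ideas.

## 2. Examples and assumptions

EXAMPLE 2.1 $\quad\min\ x_1+x_2-x_1^2-x_2^2\quad$ s.t. $\quad x_1x_2=0,\ \ x_1,x_2\ge0$.

The origin is a local minimizer, and the objective is strictly concave. But along $\mathcal F_\tau$, parametrized by $x=\sqrt\tau\,(e^u,e^{-u})$, we have

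$$\frac{d^2f}{du^2}=x_1(1-4x_1)+x_2(1-4x_2).$$

This is positive for $x_1,x_2<1/4$, whatever the value of $\tau>0$. So $P_\tau$ has at most one local minimizer in that square. The positive first derivatives of $f$ outweigh its negative curvature, and the same will happen in general.

Fix $\bar x\in\mathcal F$. We call a function $g_j$, $r_i$ or $s_i$ *active* if it vanishes at $\bar x$, and put

$$J(\bar x)=\{j\in J\mid g_j(\bar x)=0\},\qquad I_{rs}=\{i\in I\mid r_i(\bar x)=s_i(\bar x)=0\}.$$

Let $T$ be the subspace orthogonal to the gradients at $\bar x$ of all active functions. The Lagrange function is

$$L=f-\sum_{j\in J(\bar x)}\gamma_jg_j-\sum_{i:\,r_i(\bar x)=0}\rho_ir_i-\sum_{i:\,s_i(\bar x)=0}\sigma_is_i .$$

The assumptions at $\bar x$ are the following.

- **MPEC-LICQ:** The gradients of the active functions at $\bar x$ are linearly independent.
- **MPEC-SC:** There are multipliers with $\nabla L(\bar x)=0$ such that $\gamma_j>0$ for $j\in J(\bar x)$ and $\rho_i,\sigma_i>0$ for $i\in I_{rs}$.
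- **MPEC-SOC:** With these multipliers, $d^T\nabla^2L(\bar x)d>0$ for all $d\in T\setminus\{0\}$.

These are conditions (6), (15) and (16) of [2]. There the last one is imposed on the critical cone, which equals $T$ under MPEC-SC. The multipliers with $i\notin I_{rs}$ may have any sign or vanish.

For the statement on global minimizers, and not for the local one, we assume as in [2] that

$$\text{there is a compact set } X \text{ with } \mathcal F_\tau\subset X \text{ for all small }\tau\ge0. \tag{1}$$

That statement also needs $\bar x$ to be the only global minimizer of P. In [2] this is assumed before Corollary 5.1 and used at the end of the proof of Theorem 5.1. The next example shows that it cannot be omitted.

EXAMPLE 2.2 $\quad\min\ x_1+x_2+(x_3^2-1)^2\quad$ s.t. $\quad x_1x_2=0,\ \ 0\le x_1,x_2\le2,\ \ -2\le x_3\le2$.

Both global minimizers $(0,0,\pm1)$ satisfy the three conditions. For small $\tau$, the program $P_\tau$ has the two global minimizers $(\sqrt\tau,\sqrt\tau,\pm1)$.

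## 3. The feasible set $\mathcal F_\tau$ and the objective in local coordinates

Let the columns of $V$ be an orthonormal basis of $T$. Define $y=(a,b,c,w,z)=\Phi(x)$ by

$$
\begin{aligned}
a_i&=r_i(x),\quad b_i=s_i(x) &&(i\in I_{rs}),\\
c_i&=r_i(x)s_i(x) &&(i\in I\setminus I_{rs}),\\
w_j&=g_j(x) &&(j\in J(\bar x)),\\
z&=V^T(x-\bar x).
\end{aligned}
$$

Any of these blocks may be empty. Note that $\Phi(\bar x)=0$.

LEMMA 3.1 *Assume MPEC-LICQ at $\bar x\in\mathcal F$. Then $\Phi$ is a $C^2$-diffeomorphism from an open neighborhood $U$ of $\bar x$ onto an open neighborhood $W$ of $0$. We can choose $U$ so that, for every $\tau\ge0$, a point $x\in U$ lies in $\mathcal F_\tau$ if and only if $y=\Phi(x)$ satisfies*

$$a,b,w\ge0,\qquad a_ib_i=\tau\ \ (i\in I_{rs}),\qquad c_i=\tau\ \ (i\notin I_{rs}). \tag{2}$$

PROOF. For $i\notin I_{rs}$ exactly one of $r_i,s_i$ is active, and $\nabla(r_is_i)(\bar x)$ is a positive multiple of its gradient. By MPEC-LICQ and the choice of $V$, the gradients of the components of $\Phi$ at $\bar x$ therefore form a basis of $\mathbb R^n$. So the Inverse Function Theorem applies.

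Shrink $U$ until all inactive functions are positive on it. For $i\notin I_{rs}$, the equation $c_i=\tau$ then forces the active factor to be nonnegative. Hence the constraints reduce to (2). □

LEMMA 3.2 *Assume MPEC-LICQ, MPEC-SC and MPEC-SOC at $\bar x\in\mathcal F$. Then $F=f\circ\Phi^{-1}$ satisfies*

$$F_{a_i}(0)=\rho_i>0,\quad F_{b_i}(0)=\sigma_i>0,\quad F_{w_j}(0)=\gamma_j>0,\quad F_z(0)=0,$$

*and $F_{zz}(0)$ is positive definite.*

PROOF. By the chain rule, the partial derivatives of $F$ at $0$ are the coefficients of $\nabla f(\bar x)$ in the basis just mentioned. Their values can be read off from $\nabla L(\bar x)=0$.

Next put $\xi(z)=\Phi^{-1}(0,0,0,0,z)$. For each vector $d$ we have $\Phi'(\bar x)Vd=(0,0,0,0,d)$, so $\xi'(0)=V$. All active functions vanish at $\xi(z)$, and hence $F(0,0,0,0,z)=L(\xi(z))$. Differentiating twice and using $\nabla L(\bar x)=0$ gives $F_{zz}(0)=V^T\nabla^2L(\bar x)V$. This matrix is positive definite by MPEC-SOC. □

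## 4. Uniqueness and convergence of the solutions of $P_\tau$

Let the assumptions of Lemma 3.2 hold. By continuity there are constants $0<\kappa\le M$ and a cube $Q=[-\delta,\delta]^n\subset W$, with $0<\delta\le1$, on which

$$\kappa\le F_{a_i},F_{b_i},F_{w_j}\le M,\qquad d^TF_{zz}d\ge\kappa\|d\|^2\ \ \forall d,\qquad\|\nabla^2F\|\le M. \tag{3}$$

These bounds persist when $\delta$ is decreased. With $K=M/\kappa\ge1$, we may therefore also assume

$$\kappa/\delta>M+MK. \tag{4}$$

For $0<\tau<\delta^2$, let $Y_\tau$ be the set of points of $Q$ satisfying (2). This set is compact. It is nonempty, since it contains the point with $a_i=b_i=\sqrt\tau$, $c_i=\tau$, $w=0$, $z=0$.

The first lemma gives the rate. It also applies to minimizers on the boundary of $Q$, which is why existence will need no separate estimates.

LEMMA 4.1 *Let $0<\tau<\delta^2$. Every local minimizer $y$ of $F$ on $Y_\tau$ satisfies*

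$$w=0\qquad\text{and}\qquad\|y\|\le C\sqrt\tau,\quad\text{where } C=\sqrt n\,K(1+K).$$

PROOF. We test $y$ against three moves within $Y_\tau$.

First, a positive $w_j$ could be decreased, which would lower $F$ by (3). So $w=0$.

Second, let $i\in I_{rs}$ and assume by symmetry that $a_i\ge b_i$. Then $b_i\le\sqrt\tau<\delta$, so we may replace $(a_i,b_i)$ by $(a_ie^{-\theta},b_ie^{\theta})$ for small $\theta\ge0$. The derivative of $F$ along this move is nonnegative at $\theta=0$. Hence

$$\kappa a_i\le a_iF_{a_i}(y)\le b_iF_{b_i}(y)\le M\sqrt\tau .$$

Also $c_i=\tau\le\sqrt\tau$ for $i\notin I_{rs}$. Thus $y^0=(a,b,c,0,0)$ satisfies $\|y^0\|\le\sqrt n\,K\sqrt\tau$.

Third, we may replace $z$ by $(1-\theta)z$, so $z^TF_z(y)\le0$. Apply (3) on the segments from $y^0$ to $y$ and from $0$ to $y^0$. Since $F_z(0)=0$, we get

$$0\ \ge\ z^TF_z(y)\ \ge\ z^TF_z(y^0)+\kappa\|z\|^2\ \ge\ -M\|y^0\|\,\|z\|+\kappa\|z\|^2 .$$

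Therefore $\|z\|\le K\|y^0\|$ and $\|y\|\le(1+K)\|y^0\|\le C\sqrt\tau$. □

The second lemma is the general form of Example 2.1.

LEMMA 4.2 *Let $0<\tau<\delta^2$. Any two distinct points $\hat y,\tilde y\in Y_\tau$ with $\hat w=\tilde w=0$ are joined by a smooth curve $y:[0,1]\to Y_\tau$ along which $\phi(\theta)=F(y(\theta))$ satisfies $\phi''>0$. Consequently, $F$ has at most one local minimizer on $Y_\tau$.*

PROOF. Write $v=(a,b)$. The components of $v$ are positive on $Y_\tau$. Keep $c$ and $w=0$ fixed, and interpolate geometrically in $v$ and linearly in $z$:

$$v_k(\theta)=\hat v_k^{\,1-\theta}\,\tilde v_k^{\,\theta},\qquad z(\theta)=(1-\theta)\hat z+\theta\tilde z .$$

This curve stays in $Q$ and preserves $a_ib_i=\tau$, so it lies in $Y_\tau$. Its velocity $(v',z')$ never vanishes, and

$$v_k''=(v_k')^2/v_k\ge(v_k')^2/\delta .$$

By (3) and (4),

$$
\begin{aligned}
\phi''&=F_v^Tv''+(y')^T\nabla^2F\,y'\\
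&\ge\frac\kappa\delta\|v'\|^2-M\|v'\|^2-2M\|v'\|\,\|z'\|+\kappa\|z'\|^2\\
&=\Big(\frac\kappa\delta-M-MK\Big)\|v'\|^2+\kappa\big(\|z'\|-K\|v'\|\big)^2\ >\ 0 .
\end{aligned}
$$

Two distinct local minimizers would both have $w=0$ by Lemma 4.1. The curve joining them would satisfy $\phi'(0)\ge0\ge\phi'(1)$, contradicting $\phi''>0$. □

THEOREM 4.1 (Bouza and Still [2, Th. 5.1]) *Assume MPEC-LICQ, MPEC-SC and MPEC-SOC at a local minimizer $\bar x$ of* P.

*(a) There are an open neighborhood $U_0$ of $\bar x$ and constants $\tau_0,\alpha>0$ such that, for $0<\tau<\tau_0$, the program $P_\tau$ has exactly one local minimizer $\bar x_\tau$ in $U_0$, and*

$$\|\bar x_\tau-\bar x\|\le\alpha\sqrt\tau .$$

*(b) Assume in addition that (1) holds and that $\bar x$ is the only global minimizer of* P. *Then $\bar x_\tau$ is the only global minimizer of $P_\tau$ for all small $\tau>0$.*

PROOF. (a) Put $U_0=\Phi^{-1}(\operatorname{int}Q)$ and $\tau_0=(\delta/C)^2<\delta^2$, and let $0<\tau<\tau_0$. The function $F$ attains its minimum on $Y_\tau$ at some point $y_\tau$. By Lemma 4.1 we have $\|y_\tau\|\le C\sqrt\tau<\delta$, so $y_\tau\in\operatorname{int}Q$. By Lemma 4.2 there is no other local minimizer on $Y_\tau$.

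Lemma 3.1 now shows that $\bar x_\tau=\Phi^{-1}(y_\tau)$ is a local minimizer of $P_\tau$, and the only one in $U_0$. The estimate follows because $\Phi^{-1}$ is Lipschitz continuous on $Q$.

(b) For small $\tau$ the set $\mathcal F_\tau$ is compact and contains $\bar x_\tau$, so $P_\tau$ has a global minimizer. By (a) it suffices to show that all global minimizers lie in $U_0$ when $\tau$ is small.

Otherwise there are $\tau_\nu\downarrow0$ and global minimizers $x_\nu\notin U_0$ of $P_{\tau_\nu}$. By (1) we may assume $x_\nu\to x^*\notin U_0$. Continuity gives $x^*\in\mathcal F$ and

$$f(x^*)=\lim f(x_\nu)\le\lim f(\bar x_{\tau_\nu})=f(\bar x).$$

So $x^*$ is a second global minimizer of P, a contradiction. □

The proof of the theorem is now complete. We add three by-products.

REMARK 4.1 Strict complementarity for the constraints $g_j$ can be traded for a stronger second order condition. Allow $\gamma_j=0$ for $j$ in a subset $J_0\subset J(\bar x)$, and keep the rest of MPEC-SC and MPEC-LICQ. Assume that $\nabla^2L(\bar x)$ is positive definite on the subspace $T_+$ orthogonal to all active gradients other than $\nabla g_j(\bar x)$, $j\in J_0$. Then Theorem 4.1 remains true.

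To see this, move the coordinates $w_j$, $j\in J_0$, into the block $z$. In Lemma 3.2 we still have $F_z(0)=0$ and $F(0,0,0,0,z)=L(\xi(z))$. The matrix $\xi'(0)$ is now injective with range $T_+$, so $F_{zz}(0)$ is again positive definite. Some components of $z$ must be nonnegative on $Y_\tau$, but shrinking $z$ and interpolating it linearly both respect this. The proofs of this section thus apply unchanged.

REMARK 4.2 The proof in [2] also shows that, under the assumptions of Theorem 4.1(a), $\bar x_\tau$ is a $C^1$-function of $t=\sqrt\tau$ up to $t=0$. The Implicit Function Theorem argument used there takes a short form in our coordinates.

Put $a_i=te^{u_i}$, $b_i=te^{-u_i}$, $c_i=t^2$ and $w=0$. For $t>0$, the critical points of $F$ as a function of $(u,z)$ are the solutions of

$$e^{u_i}F_{a_i}-e^{-u_i}F_{b_i}=0\quad(i\in I_{rs}),\qquad F_z=0 .$$

This system is $C^1$ in $(u,z,t)$. At $t=0$ it is solved by $e^{2u_i}=\sigma_i/\rho_i$ and $z=0$. Its Jacobian with respect to $(u,z)$ is block triangular there, with regular diagonal blocks $\operatorname{diag}(2\sqrt{\rho_i\sigma_i})$ and $F_{zz}(0)$. Hence there is a $C^1$-solution $(u(t),z(t))$ near $t=0$. The curves of Lemma 4.2 are line segments in $(u,z)$, so by strict convexity this critical point corresponds to $y_\tau$ for small $t>0$.

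REMARK 4.3 Lemma 3.1 also gives the estimate for the feasible sets in [2, Lemma 4.3]. If (1) holds, $\mathcal F\neq\emptyset$, and MPEC-LICQ holds on all of $\mathcal F$, then the Hausdorff distance between $\mathcal F_\tau$ and $\mathcal F$ is $O(\sqrt\tau)$.

For each point of $\mathcal F$, take its chart $\Phi$ and a cube $[-2\eta,2\eta]^n\subset W$ with $0<\eta\le1$. Finitely many of the sets $\Phi^{-1}((-\eta,\eta)^n)$ cover $\mathcal F$. By (1) they also cover $\mathcal F_\tau$ for small $\tau$, since any limit of points of $\mathcal F_\tau$ as $\tau\to0$ lies in $\mathcal F$.

Work in one of these charts, with $\sqrt\tau\le\eta$. To pass from $\mathcal F_\tau$ to $\mathcal F$, set $c$ and the smaller member of each pair $(a_i,b_i)$ to zero. To pass from $\mathcal F$ to $\mathcal F_\tau$, set $c_i=\tau$ and add to both $a_i$ and $b_i$ the number $\varepsilon_i\in[0,\sqrt\tau]$ with $(a_i+\varepsilon_i)(b_i+\varepsilon_i)=\tau$. In both cases no coordinate changes by more than $\sqrt\tau$. The claim follows because the finitely many maps $\Phi^{-1}$ are Lipschitz continuous on the larger cubes.
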